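# Dynamic Regret Does Not Reduce to Static Regret Without Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent line of work bounds dynamic regret by treating the comparator sequence as one point of a function space and running a static regret algorithm there. We determine how much this can lose, even when the space, the embedding and the base algorithm are chosen optimally for the comparator class. In dimension $d$ with horizon $T$, the worst-case ratio between the best bound so obtained and the minimax dynamic regret is $\Theta(\sqrt{\min\{d,T\}})$ for linear losses and $\Theta(\min\{d,T\})$ for strongly convex losses. The reason is that static regret bounds survive a reordering of the rounds, while minimax dynamic regret does not. For $d=T$, we construct a class with constant regret under strongly convex losses whose time reversal has linear regret. A polynomial loss also occurs for comparators that move only when a shrinking convex domain pushes them. There, projected gradient descent has regret $O(\sqrt T)$ and $O(\log T)$ for the two kinds of losses, while the best reduction gives $\Theta(T^{3/4})$ and $\Theta(T^{2/3})$ in the worst case.

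## 1 Introduction

In online convex optimization, a learner plays $w_t\in\mathbb R^d$ on round $t$ and is then shown a convex loss $\ell_t$. Its *dynamic regret* against a sequence $u=(u_1,\dots,u_T)$ is
$$R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big).$$
Static regret is the case of a constant sequence. For bounded comparators of path-length $P_T=\sum_t\|u_t-u_{t-1}\|$, the optimal rate is $\sqrt{(1+P_T)T}$ [4, 5].

Jacobsen, Rudi, Orabona and Cesa-Bianchi [1], extending [2, 3], regard $u$ as a function of time in a reproducing kernel Hilbert space. Dynamic regret then equals static regret in that space, so any static regret bound can be imported. One kernel recovers the path-length rate up to logarithms, and another gives a squared path-length bound for curved losses. Since the identity behind the reduction is exact, one might expect every comparator class to be handled optimally by some kernel, or at least by some function space.

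This expectation is false. The identity loses nothing, but the imported bound does. It would remain true if the time indices arrived in the order $T,T-1,\dots,1$, and a comparator class can be far harder in that order.

**Contributions.** For a class $\mathcal U$ of comparator sequences, let $V(\mathcal U)$ be the minimax dynamic regret. Let $S(\mathcal U)$ be the best bound that any reduction to static regret can certify (Section 3).

- For linear losses, the largest possible ratio $S/V$ is $\Theta(\sqrt{\min\{d,T\}})$ (Theorem 3). For strongly convex losses it is $\Theta(\min\{d,T\})$ (Theorem 6). The constants are absolute, and one class attains both ratios.
- For comparators obtained by successive projection onto nested convex sets, we find the exact worst-case order of $S$ (Theorem 8). On this problem the bounds of [1] can be improved only by logarithmic factors, whatever reduction is used. Projected gradient descent improves them polynomially.

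| Comparator class | Losses | Direct algorithm | Best reduction |
|---|---|---|---|
| Tree code, $d\le T$ | linear | $O(T/\sqrt d)$ | $\Theta(T)$ |
| Tree code, $d\le T$ | strongly convex | $O(T/d)$ | $\Theta(T)$ |
| Worst shrinking domain | linear | $O(\sqrt T)$ | $\Theta(T^{3/4})$ |
| Worst shrinking domain | strongly convex | $O(\log T)$ | $\Theta(T^{2/3})$ |

**Related Works.** Jacobsen and Orabona [2] prove a trade-off between comparator variability and gradient variance. It constrains all algorithms, so it does not separate reductions from direct methods. Linear forecasters are suboptimal for total-variation classes [7], but that obstruction concerns the form of the predictor: by Theorem 6, some reduction is optimal up to a constant whenever $d=1$. We know of no earlier separation that applies to every function space and base algorithm. Recent reductions to switching regret [8] and discounted regret [9] use the order of the rounds, and fall outside our lower bounds.

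The closest ideas come from transductive online learning. For $d=1$ and linear losses, the minimax regret is a Rademacher average, which ignores the order [10]. With infinitely many labels, trees whose labels identify their own branch separate transductive from statistical learning [11], and level-constrained trees characterize learnability [12]. Our backward trees are a metric version of the latter. Encoding their labels by orthogonal vectors takes exponential dimension. Our main construction reaches the optimal dimension with a random tree code [13] and list decoding [14].

That gradient descent can follow known nonexpansive dynamics is due to Hall and Willett [6], and we use their argument twice. Nested feasible sets are studied in [21, 22] with the different goal of controlling movement or constraint violation. Our upper bounds on $S$ use random-playout potentials [15], and the familiar combination of a global net with local widths [16, 17].

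## 2 Preliminaries

**Notations.** Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $D=\min\{d,T\}$. A comparator class is a nonempty set $\mathcal U\subseteq B^T$. Its reversal is $\mathcal U^{\rm rev}=\{(u_T,\dots,u_1):u\in\mathcal U\}$. Distances between sequences use $\|u\|^2=\sum_t\|u_t\|^2$. We write $\sigma_{s:t}=(\sigma_s,\dots,\sigma_t)$, and $\Pi_K$ for projection onto $K$. The letters $c,C$ denote positive absolute constants. With $\theta_1,\dots,\theta_T$ independent and uniform on the unit sphere, the *width* of a class is
$$\omega(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\sum_t\langle\theta_t,u_t\rangle .$$

**Losses.** The family $\mathrm{lin}$ consists of the losses $\langle g,\cdot\rangle$ with $g\in B$. The family $\mathrm{sc}$ consists of the twice differentiable losses with $\|\nabla\ell\|\le1$ and $\nabla^2\ell\succeq I/8$ on $B$. For either family,
$$V(\mathcal U)=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\ \sup_{u\in\mathcal U}R_T(u),$$
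where the learner knows $\mathcal U$ and plays in $B$. A subscript indicates the family. We take learners to be deterministic, since by convexity a random decision can be replaced by its mean.

**Standard tools.** We use the following facts.

1. *Khintchine's inequality.* For independent uniform signs, $\mathbb E|\sum_t\epsilon_ta_t|\ge\frac12(\sum_ta_t^2)^{1/2}$.
2. *Exponential weights* [18]. For $\ell\in\mathrm{sc}$, the function $e^{-\ell/8}$ is concave on $B$. Hence experts playing in $B$, with prior weights $\pi_i$ of total mass at most one, can be aggregated with regret at most $8\ln(1/\pi_i)$ to expert $i$.
3. *Johnson–Lindenstrauss* [19]. Given $N\ge2$ vectors and $\varepsilon\in(0,1)$, some linear map $A$ into dimension $O(\varepsilon^{-2}\ln N)$ satisfies $|\langle Ax,Ay\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|$ for all $x,y$ among them.
4. *The gradient step identity.*
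$$\langle g,w-u\rangle=\frac{\|w-u\|^2-\|w-\eta g-u\|^2}{2\eta}+\frac\eta2\|g\|^2. \tag{1}$$

## 3 Static Reductions and Time Reversal

We keep only one property of static regret bounds: they do not depend on the order of the losses.

**Definition (Static reduction).** A static reduction for $\mathcal U$ consists of:

- a set $\mathcal F$ and maps $E_1,\dots,E_T:\mathcal F\to B$, such that each $u\in\mathcal U$ has a representative $F_u\in\mathcal F$ with $E_tF_u=u_t$ for all $t$;
- a base algorithm that plays in $\mathcal F$ and receives the lifted losses $\tilde\ell_t=\ell_t\circ E_t$, each presented as the pair $(t,\ell_t)$;
- a bound $\mathcal B(F_u;\tilde\ell_1,\dots,\tilde\ell_T)$ on its static regret against $F_u$ that is valid in whatever order these $T$ losses arrive.

The reduction *certifies* the supremum of $\mathcal B$ over $u\in\mathcal U$ and all loss sequences. We let $S(\mathcal U)$ be the infimum of this number over all reductions.

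In [1], $\mathcal F$ is a space of operators and $E_tW=W\phi(t)$. The bounds used there depend on the losses through quantities such as $\sum_t\|g_t\|^2k(t,t)$, $\sum_t\langle g_t,u_t\rangle^2$ and the spectrum of a Gram matrix. All of these are independent of the order, once gradients at the iterates are replaced by their worst case for nonlinear losses. The definition also allows operator-valued kernels, mixtures of kernels, Banach spaces and nonlinear parametrizations.

In the *shuffled game*, the adversary repeatedly names an unused index $t\in[T]$, the learner plays $w_t\in B$, and $\ell_t$ is revealed. After $T$ steps the regret is $\sup_{u\in\mathcal U}R_T(u)$.

**Proposition 1.** *$S(\mathcal U)$ is the minimax regret of the shuffled game. In particular, $S(\mathcal U)\ge\max\{V(\mathcal U),V(\mathcal U^{\rm rev})\}$.*

All our lower bounds come from one structure. Split $[T]$ into consecutive intervals $I_1<\dots<I_n$. A family $(u^\sigma)_{\sigma\in\{\pm1\}^n}$ is a *backward tree of depth $n$ and gap $q$* if, for every $j$:

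- the restriction of $u^\sigma$ to $I_j$ depends only on $\sigma_{j:n}$;
- flipping $\sigma_j$ moves this restriction by at least $2q$.

Such sequences merge as time runs forward, and branch as it runs backward.

**Lemma 2.** *If $\mathcal U$ contains a backward tree of depth $n$ and gap $q$, then*
$$V_{\rm lin}(\mathcal U^{\rm rev})\ge \frac{nq}2,\qquad V_{\rm sc}(\mathcal U^{\rm rev})\ge\frac{n\min\{q,1\}}8 .$$
*These bounds hold even for learners that may play anywhere in $\mathbb R^d$.*

By the last sentence, our lower bounds also cover reductions whose maps $E_t$ take values in $\mathbb R^d$, as in the unconstrained setting of [1]. Both statements are proved in Appendix A.

## 4 Linear Losses

**Theorem 3.** *For all $d,T\ge1$ and every class $\mathcal U$,*
$$S_{\rm lin}(\mathcal U)\le4\sqrt D\;V_{\rm lin}(\mathcal U).$$
*Conversely, there is a class $\mathcal U_\star$ with*
$$V_{\rm lin}(\mathcal U_\star)\le \frac{30\,T}{\sqrt D},\qquad S_{\rm lin}(\mathcal U_\star)\ge V_{\rm lin}(\mathcal U_\star^{\rm rev})\ge \frac T2 .$$

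For $d\ge T$, the class $\mathcal U_\star$ admits regret $O(\sqrt T)$, yet no reduction certifies sublinear regret. The proof is in Appendix B. We describe the construction next.

### 4.1 A Class That Is Easy in Only One Direction

To every sign word $v$ of length less than $T$, including the empty word, attach a unit vector $z(v)\in\mathbb R^D\subseteq\mathbb R^d$. Define
$$u^\sigma_t=\sigma_t\,z(\sigma_{t+1:T}),\qquad \mathcal U_\star=\{u^\sigma:\sigma\in\{\pm1\}^T\}.$$
This is a backward tree of depth $T$ and gap $1$. Lemma 2 therefore gives the lower bound for any choice of $z$. The work is to make the forward problem easy.

Call the suffix $v=\sigma_{t:T}$ a *node* at time $t$, and write $x_v=u^\sigma_t$ for its label. For a set $\mathcal L\subseteq\{\pm1\}^T$ of *paths*, let $N_t(\mathcal L)=\{\sigma_{t:T}:\sigma\in\mathcal L\}$. Paths that have merged contribute a single node to this set.

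**Lemma 4.** *The vectors $z(v)$ can be chosen so that, for every $k\le T$, every set of paths $\mathcal L$, and all $g_1,\dots,g_k\in B$,*
$$\sum_{t\le k}\ \sum_{v\in N_t(\mathcal L)}\langle g_t,x_v\rangle^2\le100\Big(k+\frac{|\mathcal L|\,T}{D}\Big).$$

Fix such a choice. On a single round, a gradient may correlate well with a huge number of labels. The lemma says that a gradient sequence cannot keep correlating with many *disjoint* paths. The learner can therefore ignore a path until it has shown enough correlation, and then record it.

> **Algorithm 1 (List decoding).** Start with an empty list. At the beginning of round $t$, as long as some path $\sigma$ satisfies
> $$\sum_{s<t}\langle g_s,u_s^\sigma\rangle^2\ge 200\,T/D \tag{2}$$
> and no listed path has the suffix $\sigma_{t:T}$, append one such $\sigma$. Call the resulting list $\mathcal L_t$.

Let $\tau(\sigma)$ be the first $t\le T$ at which (2) holds, or $T+1$ if there is none.

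**Lemma 5.** *For all $g_1,\dots,g_T\in B$:*

1. *$|\mathcal L_t|\le tD/T\le\min\{t,D\}$ for every $t$.*
2. *$\sum_{t\le T}\sum_{v\in N_t(\mathcal L_t)}\langle g_t,x_v\rangle^2\le200\,T$.*
3. *For every $\sigma$, with $\tau=\tau(\sigma)$, we have $\sum_{t<\tau}\langle g_t,u_t^\sigma\rangle^2\le201\,T/D$. If $\tau\le T$, some path in $\mathcal L_\tau$ has the suffix $\sigma_{\tau:T}$.*

Thus every comparator gains little before time $\tau$, and coincides with a listed sequence afterwards. This is where the direction of time is used: paths that have merged never separate. Gradient descent on coefficients attached to the listed nodes then costs only $O(\sqrt T)$ more.

## 5 Curved Losses

The reduction of [1] preserves the curvature of the losses. Curvature nevertheless squares the worst-case price of reducing.

**Theorem 6.** *For all $d,T\ge1$ and every class $\mathcal U$,*
$$S_{\rm sc}(\mathcal U)\le600\,D\;V_{\rm sc}(\mathcal U).$$
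*Conversely, the class of Section 4.1 satisfies*
$$V_{\rm sc}(\mathcal U_\star)\le \frac{CT}{D},\qquad S_{\rm sc}(\mathcal U_\star)\ge V_{\rm sc}(\mathcal U_\star^{\rm rev})\ge \frac T8 .$$

For $d\ge T$, the forward regret is bounded by an absolute constant and the backward regret is linear. In particular, no complexity measure that is invariant under time reversal can characterize minimax dynamic regret up to dimension-free factors. This rules out covering numbers, Gaussian widths and effective dimensions.

Path-length and the kernel norms of [1] depend only on the inner products $\langle u_s,u_t\rangle$. The separation persists for classes with this invariance.

**Corollary 7.** *Suppose $T\ge d^3\ln(3d)$, and let $\mathcal U_\circ=\{(Ou_t)_{t\le T}:u\in\mathcal U_\star,\ O\text{ orthogonal}\}$. Then $V_{\rm lin}(\mathcal U_\circ)\le CT/\sqrt d$ and $V_{\rm sc}(\mathcal U_\circ)\le CT/d$, while $S(\mathcal U_\circ)\ge T/8$ for both families.*

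Proofs are in Appendix C.

## 6 Shrinking Domains

The class $\mathcal U_\star$ was built to be extremal. A polynomial gap also appears in a simpler problem. Let $B\supseteq K_1\supseteq\dots\supseteq K_T$ be nonempty closed convex sets, and consider the comparators that move only when they must:
$$\mathcal U_K=\{u:\ u_1\in K_1,\ \ u_{t+1}=\Pi_{K_{t+1}}u_t\ \text{ for all }t<T\}.$$

For $z\in K_T$, projection gives $\|u_{t+1}-u_t\|^2\le\|u_t-z\|^2-\|u_{t+1}-z\|^2$. Hence
$$\sum_t\|u_{t+1}-u_t\|^2\le4,\qquad P_T\le2\sqrt T. \tag{3}$$
The path-length kernel of [1] therefore yields $\tilde O(T^{3/4})$ for linear losses. Their spline kernel yields $\tilde O(T^{2/3})$ for curved losses. No reduction does substantially better, even one designed with full knowledge of the sets.

**Theorem 8.** *For every nested sequence $K$, in every dimension:*

1. *Projected gradient descent gives $V_{\rm lin}(\mathcal U_K)\le\sqrt T$ and $V_{\rm sc}(\mathcal U_K)\le4(1+\ln T)$.*
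2. *Kernel reductions give $S_{\rm lin}(\mathcal U_K)\le\sqrt{10}\,T^{3/4}$ and $S_{\rm sc}(\mathcal U_K)\le9\,T^{2/3}$.*

*Moreover, for every $T$:*

3. *There are nested sequences of polytopes $K$ and $K'$, in dimension $O(T^3)$, with $S_{\rm lin}(\mathcal U_K)\ge c\,T^{3/4}$ and $S_{\rm sc}(\mathcal U_{K'})\ge c\,T^{2/3}$.*

Part 1 is the argument of [6], and part 2 follows [1] with the logarithms removed. Part 3 is the new statement.

To see the idea, take two points on opposite edges of a planar wedge, and close the wedge by an angle $\delta$ per round. Projection carries both points toward the bisector, and each loses only a fraction $O(\delta^2)$ of its norm per round. With $\delta\asymp T^{-1/2}$ this can continue for all $T$ rounds. Whenever two points merge, we pair the result with another merged point and repeat. The trajectories form a backward tree. Details are in Appendix D.

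## 7 Discussion

A reduction to static regret treats time as a feature and discards its order. In fixed dimension this need cost only a constant factor. In general the worst-case cost is of order $\sqrt{\min\{d,T\}}$ for linear losses and $\min\{d,T\}$ for strongly convex ones.

The lower bounds concern what an order-independent static bound can certify. They do not exclude a better analysis of a particular kernel algorithm that uses the chronological order. They also do not cover feature maps chosen from past losses, which can simulate any learner.

Two questions remain. Our tree code is random and its decoder searches exponentially many paths, so an explicit and efficiently decodable version would be of interest. We also have not determined the smallest dimension in which Theorem 8(3) holds.

## A Proofs for Section 3 (Static Reductions and Time Reversal)

### A.1 Proof of Proposition 1

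Given a reduction, answer index $t$ with $E_tF$, where $F$ is the current output of the base algorithm, and then feed it $\tilde\ell_t$. The regret against $u$ equals the static regret against $F_u$ on a rearrangement of the lifted losses. It is therefore at most the certified value.

Conversely, take a learner for the shuffled game. Let $\mathcal F=B^T$, with $E_t$ the coordinate maps. The base algorithm outputs the sequence whose entry at each unused index is the learner's answer if that index is named next, with zeros elsewhere. The learner's worst-case regret is then a valid constant bound $\mathcal B$.

Finally, the adversary may always use the forward or the backward order. ∎

### A.2 Proof of Lemma 2

**Step 1. Two sequences.** Let $u^+,u^-$ be sequences in $B$ on a set $I$ of rounds, presented in a fixed order. Write $u^\pm_t=m_t\pm a_tf_t$ with $\|f_t\|=1$ and $a_t\in[0,1]$. For $J\subseteq I$, put $q_J=(\sum_{t\in J}a_t^2)^{1/2}$. Let $\epsilon_t$ be independent uniform signs.

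For linear losses, use $g_t=-\epsilon_tf_t$, and let $b$ be the sign of $\sum_I\epsilon_ta_t$. The regret against $u^b$ is
$$\sum_I\langle g_t,w_t-m_t\rangle+\Big|\sum_I\epsilon_ta_t\Big|.$$
The first sum has mean zero, so the expected regret is at least $q_I/2$.

For curved losses, let $J$ be the shortest initial segment of $I$ with $q_J\ge1$, or $J=I$ if there is none. Then $\min\{q_I,1\}\le q_J\le\sqrt2$. On $J$ use
$$\ell_t(w)=-\tfrac12\epsilon_t\langle f_t,w-m_t\rangle+\tfrac1{16}\|w-m_t\|^2 .$$
Let $b$ be the sign of $\sum_J\epsilon_ta_t$, and use $\ell_t(w)=\frac1{16}\|w-u_t^b\|^2$ on the remaining rounds. All these losses are in $\mathrm{sc}$. The learner's expected loss is nonnegative. Its expected regret against $u^b$ is therefore at least
$$q_J/4-q_J^2/16\ge\min\{q_I,1\}/8.$$
Neither argument requires $w_t\in B$.

Taking $I=[T]$ shows that a class of diameter $\Delta$ satisfies
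$$V_{\rm lin}\ge\Delta/4,\qquad V_{\rm sc}\ge\min\{\Delta/2,1\}/8. \tag{4}$$

**Step 2. The tree.** In reversed time the intervals arrive in the order $I_n,\dots,I_1$. When $I_j$ begins, $\sigma_{j+1:n}$ has already been chosen. Apply Step 1, with fresh signs, to the two restrictions given by $\sigma_j=\pm1$. They have $q_{I_j}\ge q$. Set $\sigma_j=b$. The final sequence $u^\sigma$ agrees with the selected restriction on every interval, so the $n$ expected regrets add. ∎

## B Proofs for Section 4 (Linear Losses)

### B.1 Proof of Lemma 4

Draw the $z(v)$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. It suffices to treat $g_t\in\mathbb R^D$. For a unit vector $g$, the variable $\langle g,z(v)\rangle$ is subgaussian with variance proxy $1/D$, so
$$\mathbb E\exp\big(D\langle g,z(v)\rangle^2/4\big)\le\sqrt2 .$$

Fix $k$, a set $\mathcal L$ of $m\ge1$ paths, and vectors $g_1,\dots,g_k$ from a $\frac12$-net of the unit sphere of size at most $5^D$. Let $Q$ be the sum of $\langle g_t,z(v)\rangle^2$ over $t\le k$ and over the distinct words $v=\sigma_{t+1:T}$ with $\sigma\in\mathcal L$. The length of $v$ determines $t$, so $Q$ has at most $mT$ terms and they are independent. By Markov's inequality,
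$$\Pr\big[Q>12(k+mT/D)\big]\le2^{mT/2}e^{-3(Dk+mT)} .$$
There are at most $2^{mT}$ choices of $\mathcal L$ and $5^{Dk}$ choices of net points. The total failure probability is at most
$$\sum_{k,m\ge1}2^{3mT/2}\,5^{Dk}\,e^{-3(Dk+mT)}\le\sum_{k,m\ge1}e^{-k-m}<1 .$$

Fix an outcome with no failure. Each $z(v)$ labels at most two nodes, up to sign, which costs a factor of $2$. The maximum of a positive semidefinite quadratic form over the ball is at most $4$ times its maximum over the net. Applying this for each $t$ separately proves the claim with constant $96$. ∎

### B.2 Proof of Lemma 5

Suppose $\mathcal L_t$ consists of $\sigma^1,\dots,\sigma^m$, appended in this order on rounds $t_1\le\dots\le t_m\le t$. For $i<j$ we have $\sigma^i_{t_j:T}\ne\sigma^j_{t_j:T}$. Hence $\sigma^i_{s:T}\ne\sigma^j_{s:T}$ for all $s\le t_j$. The nodes $\sigma^i_{s:T}$ with $i\le m$ and $s<t_i$ are therefore all distinct. By (2) and Lemma 4,
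$$200\,mT/D\le100\,(t+mT/D),$$
which is part 1.

Part 2 follows from Lemma 4 applied to $\mathcal L_T$, since $\mathcal L_t\subseteq\mathcal L_T$ and $|\mathcal L_T|\le D$.

For part 3, note that $\tau\ge2$ and that (2) fails at time $\tau-1$. One further term adds at most $1\le T/D$. The last claim is the stopping condition of Algorithm 1. ∎

### B.3 Proof of Theorem 3: the learner for $\mathcal U_\star$

**Step 1. Removing the constraint.** We use the reduction of [20]. Suppose an unconstrained learner proposes $\tilde w$. Play $w=\Pi_B\tilde w$. On receiving $g$, return $\tilde g=g-\langle g,w\rangle w$ if $\tilde w\notin B$ and $\langle g,w\rangle<0$, and return $\tilde g=g$ otherwise.

Then $\|\tilde g\|\le1$, and $\langle g,w-u\rangle\le\langle\tilde g,\tilde w-u\rangle$ for every $u\in B$. Indeed, the right side minus the left equals $-\langle g,w\rangle(1-\langle w,u\rangle)\ge0$ in the first case, and $\langle g,\tilde w-w\rangle\ge0$ in the second. It therefore suffices to give a learner that plays in $\mathbb R^d$.

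**Step 2. The learner.** Run Algorithm 1. Keep a vector $c_t$ indexed by the nodes at time $t$, with $c_1=0$, and play $w_t=\sum_vc_t(v)x_v$. Let $h_t(v)=\langle g_t,x_v\rangle$ for $v\in N_t(\mathcal L_t)$, and $h_t(v)=0$ otherwise. Update
$$c_{t+1}=\mathsf P(c_t-\eta h_t),\qquad(\mathsf Pc)(v)=\sqrt{c(+v)^2+c(-v)^2},$$
where $\pm v$ is the word $v$ with a sign prepended.

By induction, $c_t$ is nonnegative and supported on $N_t(\mathcal L_t)$. Hence $\langle g_t,w_t\rangle=\langle h_t,c_t\rangle$. The map $\mathsf P$ is nonexpansive by the triangle inequality in $\mathbb R^2$. It fixes $0$, and it sends the indicator $\mathbf 1_{\sigma_{t:T}}$ to $\mathbf 1_{\sigma_{t+1:T}}$.

**Step 3. The regret.** Fix $\sigma$ and let $\tau=\tau(\sigma)$. Apply (1) with comparator $0$ before time $\tau$, and with $\mathbf 1_{\sigma_{t:T}}$ from then on. By nonexpansiveness both sums telescope:
$$\sum_{t<\tau}\langle h_t,c_t\rangle\le-\frac{\|c_\tau\|^2}{2\eta}+\frac\eta2\sum_{t<\tau}\|h_t\|^2,$$
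$$\sum_{t\ge\tau}\langle h_t,c_t-\mathbf 1_{\sigma_{t:T}}\rangle\le\frac{\|c_\tau\|^2+1}{2\eta}+\frac\eta2\sum_{t\ge\tau}\|h_t\|^2 .$$
The second line uses $\|c_\tau-\mathbf 1_v\|^2\le\|c_\tau\|^2+1$, which holds because $c_\tau\ge0$.

For $t\ge\tau$, Lemma 5(3) gives $\langle h_t,\mathbf 1_{\sigma_{t:T}}\rangle=\langle g_t,u^\sigma_t\rangle$. Add the two lines and take $\eta=(200T)^{-1/2}$. By Lemma 5 and Cauchy–Schwarz,
$$R_T(u^\sigma)\le\sqrt{200\,T}+\sum_{t<\tau}|\langle g_t,u_t^\sigma\rangle|\le\sqrt{200\,T}+T\sqrt{201/D}\le30\,T/\sqrt D .\qquad∎$$

### B.4 Proof of Theorem 3: the bound for every class

**Lemma 9.** *For linear losses, some learner has regret at most $4\sqrt d\,\omega(\mathcal U)$ in the shuffled game.*

*Proof.* Let $\xi$ be one coordinate of a uniform unit vector $\theta$. We have $\mathbb E\xi^2=1/d$ and $\mathbb E\xi^4\le3/d^2$, so Hölder's inequality gives $\mathbb E|\xi|\ge(3d)^{-1/2}$. Put $\kappa=2/\mathbb E|\xi|\le4\sqrt d$. When the set of used indices is $J$, define
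$$\Phi=\mathbb E\sup_{u\in\mathcal U}\Big[-\sum_{s\in J}\langle g_s,u_s\rangle+\sum_{s\notin J}\langle\kappa\theta_s,u_s\rangle\Big].$$

Suppose $t$ is named next. Let $\varphi(z)$ be this expression with $\kappa\theta_t$ replaced by $z$. The function $\varphi$ is convex and $1$-Lipschitz. The current potential is $\mathbb E\varphi(\kappa\theta)$, and the next is $\varphi(-g_t)$. By the minimax theorem, with $p$ ranging over distributions on $B$,
$$\min_{w\in B}\max_{g\in B}\big[\langle g,w\rangle+\varphi(-g)\big]=\max_p\big[\mathbb E\varphi(-g)-\|\mathbb Eg\|\big]\le\max_p\mathbb E\varphi(\mathbb Eg-g)\le\max_p\mathbb E\varphi(g'-g),$$
where $g'$ is an independent copy of $g$.

The vector $g'-g$ is symmetric and has norm at most $2$. For a unit vector $e$ and $0\le\rho\le2$, convexity gives
$$\tfrac12\big(\varphi(\rho e)+\varphi(-\rho e)\big)\le\tfrac12\big(\varphi(2e)+\varphi(-2e)\big)\le\mathbb E\varphi(\kappa\theta).$$
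The last step is Jensen's inequality, since $\kappa\theta$ has conditional mean $\pm2e$ on the hemisphere around $\pm e$.

So the learner can keep its cumulative loss plus $\Phi$ from increasing. This sum starts at $\kappa\,\omega(\mathcal U)$ and ends at the regret. ∎

The losses $g_t=-\theta_t$ show that $V_{\rm lin}\ge\omega(\mathcal U)$. Hence $S_{\rm lin}\le4\sqrt d\,V_{\rm lin}$. Also, following one fixed member of $\mathcal U$ has regret at most $\sqrt T\Delta$ in any order. By (4), $S_{\rm lin}\le4\sqrt T\,V_{\rm lin}$. ∎

## C Proofs for Section 5 (Curved Losses)

### C.1 Proof of Theorem 6: the learner for $\mathcal U_\star$

The lower bound is Lemma 2. For the upper bound, run Algorithm 1 with $g_t=\nabla\ell_t(0)$ and aggregate the following experts.

- One expert always plays $0$, and has prior weight $1/2$.
- For $1\le i\le k\le T$, expert $(i,k)$ plays $0$ before round $k$. From round $k$ on it follows the $i$-th path of $\mathcal L_k$, or stays at $0$ if there is none. Its prior weight is $1/(2k^2(k+1))$.

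The weights sum to at most one. Fix $\sigma$ and let $\tau=\tau(\sigma)$. By Lemma 5, some expert of weight at least $1/(4\tau^3)$ plays $0$ before round $\tau$ and $u^\sigma_t$ from then on.

Since $\|u^\sigma_t\|=1$, strong convexity and the inequality $|y|\le8y^2+\frac1{32}$ give
$$\ell_t(0)-\ell_t(u_t^\sigma)\le-\langle g_t,u_t^\sigma\rangle-\tfrac1{16}\le8\langle g_t,u_t^\sigma\rangle^2-\tfrac1{32}.$$
By Lemma 5(3),
$$R_T(u^\sigma)\le8\ln(4\tau^3)-\frac{\tau-1}{32}+\frac{1608\,T}{D}.$$
The sum of the first two terms is bounded above by an absolute constant, and $T/D\ge1$. ∎

### C.2 Proof of Theorem 6: the bound for every class

**Lemma 10.** *Let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^d$. For $0\le s\le d$,*
$$e^{s^2/(4d)}\le\mathbb Ee^{s\xi}\le e^{s^2/(2d)}.$$

*Proof.* The moments of $\xi$ give
$$F(s):=\mathbb Ee^{s\xi}=\sum_{k\ge0}\frac{s^{2k}}{2^k\,k!\;d(d+2)\cdots(d+2k-2)} .$$
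The upper bound follows term by term. The series also shows that $F''+\frac{d-1}sF'=F$. For $H(s)=e^{s^2/(4d)}$ and $0<s\le d$,
$$H''+\tfrac{d-1}sH'=\big(\tfrac12+\tfrac{s^2}{4d^2}\big)H\le H.$$
Thus $s^{d-1}(F'H-FH')$ vanishes at $0$ and is nondecreasing. So $F/H$ is nondecreasing, and it starts at $1$. ∎

Write $R=V_{\rm sc}(\mathcal U)$. Following one fixed member of $\mathcal U$ and using (4), we get
$$S_{\rm sc}\le\min\{\sqrt T\Delta,\,2T\}\le16\,TR.$$
It remains to show that $S_{\rm sc}\le600\,dR$ when $R>0$. Put $\varepsilon^2=1024R$. Take a maximal family $u^1,\dots,u^N\in\mathcal U$ with pairwise distances greater than $\varepsilon$. The cells $\mathcal U_i=\{u\in\mathcal U:\|u-u^i\|\le\varepsilon\}$ cover $\mathcal U$.

**Step 1. The cells have small width.** Use the losses
$$\ell_t(w)=-\tfrac12\langle\theta_t,w-u^i_t\rangle+\tfrac1{16}\|w-u_t^i\|^2.$$
Every learner has nonnegative expected loss, so $R\ge\frac12\omega(\mathcal U_i)-\varepsilon^2/16$. Hence $\omega(\mathcal U_i)\le130R$.

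**Step 2. There are few cells.** We claim that $\ln N\le8dR$. If $R<1/8$, then (4) gives $\Delta\le16R\le\varepsilon$, and $N=1$. So assume $R\ge1/8$.

Fix $R'>R$ and a learner with regret at most $R'$. After it plays $w_t$, present
$$\ell_t(w)=\tfrac12\langle\theta_t,w-w_t\rangle+\tfrac1{16}\|w-w_t\|^2.$$
Its regret against any $u\in B^T$ is
$$Z(u)=\sum_t\Big(\tfrac12\langle\theta_t,w_t-u_t\rangle-\tfrac1{16}\|w_t-u_t\|^2\Big).$$
Apply Lemma 10 conditionally on each round, using $\|w_t-u_t\|\le2$. This gives
$$\mathbb Ee^{dZ(u)}\ge1,\qquad\mathbb Ee^{dZ(u)/2}\le1\qquad\text{for all }u\in B^T .$$

Let $Y_i=e^{dZ(u^i)/4}$. Since $Z(u^i)\le R'$ always, the first inequality gives $\mathbb EY_i\ge e^{-3dR'/4}$. Next,
$$Z(u^i)+Z(u^j)=2Z\big(\tfrac{u^i+u^j}2\big)-\tfrac1{32}\|u^i-u^j\|^2,$$
so the second inequality gives $\mathbb EY_iY_j\le e^{-d\|u^i-u^j\|^2/128}$. Now use $(\mathbb E\sum_iY_i)^2\le\mathbb E(\sum_iY_i)^2$, divide by $N^2$, and let $R'\downarrow R$:
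$$e^{-3dR/2}\le\frac1N+e^{-8dR}.$$
As $6.5\,dR\ge\ln2$, the last term is at most half the left side. Therefore $\ln N\le\ln2+\frac32dR\le8dR$.

**Step 3. Aggregation.** For each cell, run the learner of Lemma 9 on the gradients at its own decisions. Aggregate the $N$ learners by exponential weights. In the shuffled game the regret is at most
$$8\ln N+4\sqrt d\cdot130R\le600\,dR.\qquad∎$$

### C.3 Proof of Corollary 7

The lower bounds hold because $\mathcal U_\circ\supseteq\mathcal U_\star$. By a volume argument, the orthogonal group has a $(1/d)$-net in operator norm of size $N\le(3d)^{d^2}$. Replacing $O$ by a nearest net point changes the comparator's loss by at most $T/d$.

Run a rotated copy of the learner for $\mathcal U_\star$ at each net point, and aggregate by exponential weights [18]. This adds $O(\sqrt{T\ln N})$ for linear losses and $8\ln N$ for curved losses. Since $D=d$ and $\ln N\le T/d$, the claim follows. ∎

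## D Proofs for Section 6 (Shrinking Domains)

### D.1 Proof of Theorem 8(1)

Let $w_1=\Pi_{K_1}0$ and $w_{t+1}=\Pi_{K_{t+1}}(w_t-\eta_tg_t)$, where $g_t=\nabla\ell_t(w_t)$. The comparator undergoes the same projections. Therefore $\|w_1-u_1\|\le1$ and
$$\|w_{t+1}-u_{t+1}\|\le\|w_t-\eta_tg_t-u_t\|.$$
For linear losses, sum (1) with $\eta_t=T^{-1/2}$ to get $\sqrt T$. For curved losses, take $\eta_t=8/t$ and subtract $\frac1{16}\|w_t-u_t\|^2$ from each term. The distances telescope and leave at most $\sum_t4/t$. ∎

### D.2 Proof of Theorem 8(2)

In both cases $\mathcal F=B^T$, with the coordinate maps.

**Linear losses.** Use the Hilbert norm $\|f\|_{\mathcal H}^2=X+Y$, where $X=\frac1T\sum_s\|f_s\|^2$ and $Y=\sum_s\|f_{s+1}-f_s\|^2$. By (3), $\|u\|^2_{\mathcal H}\le5$ on $\mathcal U_K$. For every $t$,
$$\|f_t\|^2\le X+\sum_s\big|\|f_{s+1}\|^2-\|f_s\|^2\big|\le X+2\sqrt{TXY}\le2\sqrt T\,\|f\|_{\mathcal H}^2 .$$
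So each lifted gradient has squared norm at most $2\sqrt T$. Projected gradient descent in $\mathcal H$, started at $0$, has regret at most $(5\cdot2\sqrt T\cdot T)^{1/2}$ in any order.

**Curved losses.** We use the update of [1] for strongly convex losses with the spline kernel, constrained to $B^T$. Let $\Lambda$ be the matrix of the quadratic form $y_1^2+\sum_s(y_{s+1}-y_s)^2$. It is tridiagonal, with diagonal $(2,\dots,2,1)$, off-diagonal entries $-1$ and determinant $1$. Write $\|f\|_M^2=\sum_{s,t}M_{st}\langle f_s,f_t\rangle$. By (3), $\|u\|^2_\Lambda\le5$.

Let $\mu=T^{-2/3}$, let $t_k$ be the $k$-th index named, and put
$$M_k=\tfrac18\Big(\mu^{-1}\Lambda+\sum_{j\le k}e_{t_j}e_{t_j}^\top\Big).$$
Start from $F^1=0$. With $g^k=\nabla\ell_{t_k}(F^k_{t_k})$, let $F^{k+1}$ minimize $\langle g^k,f_{t_k}\rangle+\frac12\|f-F^k\|_{M_k}^2$ over $f\in B^T$. This is a projected gradient step in the norm $\|\cdot\|_{M_k}$. By (1) and strong convexity, the regret on step $k$ is at most
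$$\tfrac12\|u-F^k\|^2_{M_{k-1}}-\tfrac12\|u-F^{k+1}\|_{M_k}^2+\tfrac12(M_k^{-1})_{t_kt_k}.$$
Moreover,
$$\tfrac18(M_k^{-1})_{t_kt_k}=1-\frac{\det M_{k-1}}{\det M_k}\le\ln\frac{\det M_k}{\det M_{k-1}}.$$
The total regret is therefore at most $\frac5{16\mu}+4\ln\det(\Lambda+\mu I)$.

Eliminating from the last row, the pivots of $\Lambda+\mu I$ are $p_1=1+\mu$ and $p_{j+1}=2+\mu-1/p_j$. By induction, $1\le p_j\le1+\sqrt\mu+\mu$. So the log-determinant is at most $2T\sqrt\mu=2T^{2/3}$, and the regret is at most $9T^{2/3}$. ∎

### D.3 Proof of Theorem 8(3)

Fix an integer $1\le L\le\sqrt T$, and set
$$n=\lfloor T/L\rfloor,\qquad\delta=\frac1{2\sqrt T},\qquad a=L\delta\le\frac12,\qquad r=\cos\delta-\delta^2 .$$

**Step 1. A tree of directions.** Take orthonormal vectors $x_\emptyset$ and $e_v$, one $e_v$ for each sign word $v$ of length less than $n$. For a sign $b$, define recursively
$$x_{bv}(\alpha)=\cos\alpha\;x_v+b\sin\alpha\;e_v,\qquad x_{bv}=x_{bv}(a).$$
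The vector $x_v$ involves only $x_\emptyset$ and those $e_{v'}$ for which $v'$ is a proper suffix of $v$. So all these vectors have unit norm. They have three further properties.

(a) *If $v,v'$ have equal length, then $\langle x_v,x_{v'}\rangle\ge0$.* This follows by induction. Indeed, $\langle x_{bv},x_{b'v'}\rangle$ equals $\cos^2a\,\langle x_v,x_{v'}\rangle$ when $v\ne v'$, and equals $1$ or $\cos2a$ when $v=v'$.

(b) *For $0\le\alpha'<\alpha\le a$, the vector $x_{bv}(\alpha')$ is a nonnegative combination of $x_{+v}(\alpha)$ and $x_{-v}(\alpha)$.* It lies in the planar wedge between them.

(c) *The vectors $x_\emptyset$ and $x_{bv}(k\delta)$, $k\in[L]$, are pairwise at distance at least $\delta/2$.* Given two of them, let $x_{bv}(k\delta)$ be one whose word is at least as long as the other's. Its $e_v$-coordinate is $\sin(bk\delta)$. The other's $e_v$-coordinate is $\sin(l\delta)$ for some integer $l\ne bk$ with $|l|\le L$, possibly $l=0$. The difference is at least $\delta\cos a$.

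**Step 2. The trajectories.** Let $I_j=\{(j-1)L+1,\dots,jL\}$. For $\sigma\in\{\pm1\}^n$ and $t\in I_j$, set
$$y_t^\sigma=r^t\,x_{\sigma_{j:n}}(\alpha_t),\qquad\alpha_t=(jL+1-t)\delta .$$
For $t>nL$, set $y_t^\sigma=r^{nL+1}x_\emptyset$. Since $x_{bv}(0)=x_v$, we have
$$y^\sigma_{t+1}=r^{t+1}x_{\sigma_{j:n}}(\alpha_t-\delta)$$
for every $t\in I_j$, including the last.

We claim that, for $t\le nL$ and every point $z=y_s^{\sigma'}$ with $s\ge t+1$,
$$\langle y_t^\sigma-y_{t+1}^\sigma,\;z-y_{t+1}^\sigma\rangle\le-\frac{\delta^2}{16}\,\|y_t^\sigma-y_{t+1}^\sigma\|\,\|z-y_{t+1}^\sigma\|. \tag{5}$$

We may assume $z\ne y^\sigma_{t+1}$. Write $\sigma_{j:n}=bv$ and $\alpha=\alpha_t-\delta$, and put
$$p=x_{bv}(\alpha),\qquad\nu=-\sin\alpha\;x_v+b\cos\alpha\;e_v .$$
These are orthonormal, and $x_{bv}(\alpha_t)=\cos\delta\;p+\sin\delta\;\nu$. Therefore
$$y_{t+1}^\sigma=r^{t+1}p,\qquad y_t^\sigma-y_{t+1}^\sigma=r^t(\delta^2p+\sin\delta\;\nu).$$

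First consider the component along $\nu$. The directions at time $t+1$ are the vectors $x_{b'v'}(\alpha)$ with $|v'|=|v|$, and
$$\langle\nu,x_{b'v'}(\alpha)\rangle=\begin{cases}(bb'-1)\sin\alpha\cos\alpha,&v'=v,\\-\sin\alpha\cos\alpha\,\langle x_v,x_{v'}\rangle,&v'\ne v.\end{cases}$$
Both values are nonpositive, by (a). By (b) and induction on $s$, the point $z$ lies in the cone generated by these directions. Hence $\langle\nu,z-y^\sigma_{t+1}\rangle\le0$.

Next consider the component along $p$. Write $z=r^{t+1}\gamma p'$ with $\|p'\|=1$ and $0<\gamma\le1$, and let $\rho=\|\gamma p'-p\|$. Since $\gamma\le1$,
$$\langle p,\gamma p'-p\rangle\le-\rho^2/2.$$
By (c), distinct trajectory points have directions at least $\delta/2$ apart. Also $\|p'-p\|\le\rho+(1-\gamma)\le2\rho$. So $\rho\ge\delta/4$.

The left side of (5) is thus at most $-r^{2t+1}\delta^2\rho^2/2$, while the product of the two norms is at most $2r^{2t+1}\delta\rho$. As $\delta\rho/4\ge\delta^2/16$, this proves (5).

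**Step 3. The polytopes.** Apply the Johnson–Lindenstrauss lemma, with $\varepsilon=\delta^2/16$, to the points $y_t^\sigma$ and their pairwise differences. The logarithm of their number is $O(T)$, so we obtain a linear map $A$ into dimension $O(T^3)$. Define
$$u_t^\sigma=Ay_t^\sigma,\qquad K_t=\operatorname{conv}\{u_s^\sigma:\ t\le s\le T,\ \sigma\in\{\pm1\}^n\}.$$
These sets are nested. They lie in $B$ because $(1+\varepsilon)r^2\le1$.

By (5) and the choice of $\varepsilon$, we have $\langle u_t^\sigma-u_{t+1}^\sigma,z-u_{t+1}^\sigma\rangle\le0$ for every generating point $z$ of $K_{t+1}$. For $t>nL$ this is trivial. By linearity it holds on all of $K_{t+1}$, which means that $u_{t+1}^\sigma=\Pi_{K_{t+1}}u_t^\sigma$. Hence every $u^\sigma$ belongs to $\mathcal U_K$.

**Step 4. The gap.** Append the rounds after $nL$ to $I_n$. The restriction of $u^\sigma$ to $I_j$ depends only on $\sigma_{j:n}$. On the $L$ original rounds of $I_j$, flipping $\sigma_j$ moves $y^\sigma_t$ by $2r^t\sin\alpha_t$. We have
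$$r^t\ge1-\tfrac32T\delta^2=\tfrac58,\qquad\sin\alpha_t\ge\alpha_t/2,\qquad\sum_{k\le L}k^2\ge L^3/3.$$
The map $A$ shrinks these differences by a factor no smaller than $\sqrt{1-\varepsilon}$. So $(u^\sigma)$ is a backward tree of depth $n$ and gap
$$q=\frac{\delta L^{3/2}}8=\frac{L^{3/2}}{16\sqrt T}.$$

Now apply Lemma 2 and Proposition 1. The choice $L=\lfloor\sqrt T\rfloor$ gives $S_{\rm lin}\ge nq/2\ge c\,T^{3/4}$. The choice $L=\lfloor T^{1/3}\rfloor$ gives $q\ge c$, and hence $S_{\rm sc}\ge n\min\{q,1\}/8\ge c\,T^{2/3}$. ∎
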